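# Private Non-Convex Federated Learning: The Exponent 2/3 Is Optimal for Efficient Algorithms and Is Attained Over the Air

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-the-air federated learning (OTA-FL), the receiver noise that perturbs aggregation can also supply differential privacy. We determine what this privacy costs in accuracy for smooth non-convex objectives. With $K$ clients, $d$ parameters and privacy level $\varepsilon$, the best known efficient algorithms reach gradient norm $\tilde O((\sqrt d/(K\varepsilon))^{2/3})$, while the known lower bound is the convex rate $\sqrt d/(K\varepsilon)$. We close this gap up to logarithmic factors throughout the range $\sqrt d\le K\varepsilon\le d^2$. Our lower bound holds for every algorithm that evaluates the client objectives at polynomially many points, and it loses only a factor $d^{o(1)}$ for $\exp(d^{o(1)})$ points. It applies even when the server is trusted, sees every gradient without noise, and has to protect only the final model. Conversely, an uncoded over-the-air scheme attains the same rate at every signal-to-noise ratio, with the server's entire view protected by receiver noise alone.

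## I. Introduction

In OTA-FL, clients transmit simultaneously and the server receives the sum of their signals in Gaussian noise. Shaban, Shah and Prasad [1] analyze how this noise interacts with heterogeneity when the objectives are non-convex. They leave open the trade-off between accuracy and the privacy that the noise provides. That channel noise can provide privacy is known [2], [3]. The question is whether anything is lost by relying on it.

An answer requires the optimal accuracy of private non-convex optimization, which has been unknown even with a trusted server. Normalize the Lipschitz, smoothness and initial-gap constants to one, and put $b=\sqrt d/(K\varepsilon)$. Noisy gradient descent reaches gradient norm $\tilde O(b^{1/2})$ [4]. Privatizing gradient differences improves this to $\tilde O(b^{2/3})$ [5]–[7]. Arora et al. [5] prove a lower bound of order $b$ and show that it is tight for convex losses. Lowy, Ullman and Wright [8] obtain further improvements in some regimes, using exponential-time steps for general non-convex losses. To our knowledge, no lower bound polynomially larger than $b$ was known.

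The difficulty is that only the output must be private. An algorithm can follow a long descent path without noise, and its $d$-dimensional output need not reveal the gradients met on the way. We construct objectives for which every stationary point that can be found carries an unreadable record of those gradients.

### A. Contributions

- **A tight converse.** Every private algorithm with polynomially many queries has error $\tilde\Omega(\min\{b^{2/3},\sqrt d\,b\})$ (Theorem 2). No assumption is made on its update rule, its communication or the way it obtains privacy. This is our main result.
- **Optimality of channel noise.** An analog version of the gradient-difference method reaches $\tilde O(b^{2/3})$ without artificial noise (Theorem 1). The method is due to [5]–[7], [9]. We adapt it to the channel to show that the converse is attained there.

Table I compares the bounds. Section II gives the model and the algorithm, Sections III and IV state the results, and Section V concludes. Full proofs are in the Appendix.

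**Table I.** Gradient norm for $b\le1$, up to logarithmic factors.

| Result | Type | Setting | Error |
|---|---|---|---|
| [4] | Upper | Noisy gradient descent | $b^{1/2}$ |
| [5]–[7] | Upper | Gradient differences | $b^{2/3}$ |
| Exponential mechanism, see [8] | Upper | Exponentially many queries | $\sqrt d\,b$ |
| [5] | Lower | All algorithms | $b$ |
| **Theorem 1** | Upper | Receiver noise only | $b^{2/3}$ |
| **Theorem 2** | Lower | All polynomial-query algorithms | $\min\{b^{2/3},\sqrt d\,b\}$ |

## II. Problem Statement and Proposed Algorithm

Client $k\in[K]$ holds $f_k:\mathbb R^d\to\mathbb R$. The goal is a model $\hat\theta$ at which $F=\frac1K\sum_kf_k$ has a small gradient.

**Assumption 1.** Each $f_k$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

A federation $(f_1,\dots,f_K)$ satisfying both assumptions is *admissible*. In an uplink slot, client $k$ sends $x_k\in\mathbb R^d$ with $\|x_k\|^2\le P$. The server receives $\sum_kx_k+w$, where $w\sim\mathcal N(0,\sigma^2I_d)$. The downlink is noiseless.

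### A. Privacy and Local Computation

**Definition 1.** A random output $\mathcal M$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$$
for all measurable $S$ and all admissible federations $\mathcal D,\mathcal D'$ that differ in one client.

**Definition 2.** A *$Q$-query algorithm* is a randomized procedure that adaptively chooses at most $Q$ points. At each point it learns all $K$ functions exactly on an arbitrarily small neighborhood. Its other computation is unrestricted.

Definition 2 covers every federated protocol whose clients evaluate values or derivatives at no more than $Q$ points in total. Local epochs, inexact proximal steps, clipping, client sampling and secure computation are all allowed.

### B. Proposed Algorithm

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and set
$$\mu=\frac{\varepsilon}{\sqrt{8\ln(1/\delta)}},\quad b_\mu=\frac{G\sqrt d}{K\mu},\quad E=\Big\lceil\Big(\frac{L\Delta}{Gb_\mu}\Big)^{2/3}\Big\rceil,\quad M=\Big\lceil\frac G{b_\mu}\Big\rceil,$$
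$$r=\frac G{LM},\qquad p=\frac{\mu^2\sigma^2}{8EG^2},\qquad N=\Big\lceil\frac{pG^2}{P}\Big\rceil .$$

**Algorithm 1.** Start from $\theta^0=0$. For $t=0,\dots,EM-1$:

1. If $M$ divides $t$, put $u_k=\nabla f_k(\theta^t)$ and $p^t=p$. Otherwise put $u_k=\nabla f_k(\theta^t)-\nabla f_k(\theta^{t-1})$ and $p^t=Mp$.
2. Client $k$ sends $\sqrt{p^t/N}\,u_k$ in each of $N$ slots.
3. The server adds the $N$ received vectors and divides by $K\sqrt{Np^t}$, obtaining $\hat u$. It sets $g^t=\hat u$ if $M$ divides $t$, and $g^t=g^{t-1}+\hat u$ otherwise.
4. The server broadcasts $\theta^{t+1}=\theta^t-rg^t/\|g^t\|$.

The output $\hat\theta$ is uniform among $\theta^0,\dots,\theta^{EM-1}$.

## III. Convergence Analysis: Privacy from Channel Noise

**Lemma 1.** Algorithm 1 satisfies the power constraint, and the sequence of all received vectors is $(\varepsilon,\delta)$-private.

**Theorem 1 (Achievability).** For every admissible federation and all $P,\sigma>0$,
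$$\mathbb E\|\nabla F(\hat\theta)\|\le9\Big(\frac{GL\Delta\,d}{K^2\mu^2}\Big)^{1/3}+9\,\frac{G\sqrt d}{K\mu}.$$

The signal-to-noise ratio affects only the number $N$ of repetitions. The bound requires no similarity between clients beyond Assumption 1.

## IV. Converse Analysis: Arbitrary Private Algorithms

**Theorem 2 (Converse).** There is an absolute constant $C$ with the following property. Let $Q\ge2$ and $d\ge(C\log(dQ))^C$. Let $\varepsilon\in(0,1]$ and $\delta\le1/(1000K)$, and suppose that
$$\frac{\sqrt d}{K\varepsilon}\le\frac{L\Delta}{G^2}\le1 .$$
For every $Q$-query algorithm whose output $\hat\theta$ is $(\varepsilon,\delta)$-private, there is an admissible federation on which, with probability at least $1/2$,
$$\|\nabla F(\hat\theta)\|\ge\frac1{(C\log(dQ))^{C}}\min\Big\{\Big(\frac{GL\Delta\,d}{K^2\varepsilon^2}\Big)^{1/3},\ \frac{Gd}{K\varepsilon}\Big\}.$$

The first term matches Theorem 1 in all of $G,L,\Delta,d,K,\varepsilon$. The second is, up to logarithms, the error of the exponential mechanism run on a net with score $-\|\nabla F\|$.

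**Corollary 1 (Optimal trade-off).** Let $G=L=\Delta=1$, $\varepsilon\le1$, $\sqrt d\le K\varepsilon\le d^2$ and $d^{-O(1)}\le\delta\le1/(1000K)$. Among private algorithms with $\mathrm{poly}(d)$ queries, the optimal worst-case expected gradient norm is
$$\tilde\Theta\Big(\Big(\frac{\sqrt d}{K\varepsilon}\Big)^{2/3}\Big),$$
and Algorithm 1 attains it.

Indeed, the first term in Theorem 2 is the smaller one when $K\varepsilon\le d^2$, and Algorithm 1 makes $EM=\mathrm{poly}(d)$ queries.

**System-level implication.** In this range, gradient norm $\alpha$ requires $\tilde\Theta(\sqrt d/(\varepsilon\alpha^{3/2}))$ clients, compared with $\tilde\Theta(\sqrt d/(\varepsilon\alpha))$ for convex losses. A trusted server, noiseless links and polynomially more local work together save at most logarithmic factors over uncoded aggregation.

**Idea of the proof.** The objective runs a circuit that solves $T$ independent mean-estimation problems in the same coordinates, one after another. For each client, the circuit adds up the correlations between that client's data and the $T$ answers. Three features turn this into a lower bound.

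1. A periodic clock coordinate drives the circuit. The gradient is small only when the final register holds a high average score.
2. Scores are added along a binary tree whose registers grow geometrically. The client-specific parts of the objective therefore keep polylogarithmic Lipschitz and smoothness constants.
3. Scores are stored in a random continuous code. An algorithm with few queries can neither read nor steer the score of an absent client.

A fingerprinting argument then shows that about $\sqrt{dT}/\varepsilon$ informative clients are needed.

Fingerprinting is due to [10], [11], and the connection between tracing and the hardness of private computation to [12]. The hiding argument is modeled on the generic group method [13]. Periodic objectives were used for the hardness of unconstrained stationarity in [14].

## V. Conclusions

For smooth non-convex federated learning in high dimension, the exponent $2/3$ is optimal among efficient private algorithms. Receiver noise alone is enough to attain it.

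**Limitations and Future Directions.** The query bound is essential to our construction, because exhaustive search solves the hard instances without privacy loss. The optimal rate with unlimited queries remains open. For efficient algorithms, a gap remains when $K\varepsilon>d^2$ in the normalization of Corollary 1. When $L\Delta>G^2$, Theorem 2 applies only with $\Delta$ replaced by $G^2/L$. The logarithmic factors are not optimized. Theorem 1 assumes a static channel, full participation and a known level of receiver noise.

## VI. Appendix

### A. Proof of Lemma 1 and Theorem 1

In the first round of an epoch, $p^t\|u_k\|^2\le pG^2$. In the other rounds, $p^t\|u_k\|^2\le Mp(Lr)^2=pG^2/M$. This gives the power constraint.

These energy bounds sum to at most $2EpG^2=\mu^2\sigma^2/4$. The squared sensitivities to replacing one client therefore sum to at most $\mu^2\sigma^2$. By adaptive composition of Gaussian mechanisms, the received sequence satisfies $(\mu^2/2)$-zero-concentrated privacy. This implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-privacy [15], and the first parameter is at most $\varepsilon$.

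The error $e^t=g^t-\nabla F(\theta^t)$ is the sum of the independent decoded noises of the current epoch. Hence
$$\mathbb E\|e^t\|^2\le\frac{2d\sigma^2}{K^2p}=16Eb_\mu^2 .$$
Smoothness gives $F(\theta^{t+1})\le F(\theta^t)-r\|\nabla F(\theta^t)\|+2r\|e^t\|+Lr^2/2$. Summing over $t$,
$$\mathbb E\|\nabla F(\hat\theta)\|\le\frac{L\Delta}{EG}+8b_\mu\sqrt E+\frac G{2M}.$$
Substituting $E$ and $M$ proves the theorem. ∎

### B. The Circuit and Its Codes

The rest of the Appendix proves Theorem 2 and does not use the notation of Algorithm 1. The letters $c,C$ denote absolute constants.

Let $W$ be the power of two in $[(dQ)^{10},2(dQ)^{10})$, and set
$$\Lambda=10\log_2W,\quad J=6\log_2W,\quad\iota=\Lambda^{-10},\quad n=\lfloor d/\Lambda^{50}\rfloor,\quad D=n\Lambda^{45}.$$
By the hypothesis on $d$, we may assume that $\Lambda$ exceeds any fixed constant and that $n$ exceeds any fixed power of $\Lambda$. Let $T\le n$ be a power of two, chosen in Section VI-E, and put $m=\lfloor\sqrt{nT}/200\rfloor$. A *lattice point* has all its coordinates in $W^{-4}\mathbb Z$.

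**Data.** For $t\in[T]$ and $i\in[m]$, draw independent $z_{0,t},\zeta_{i,t}\sim\mathcal N(0,I_n/n)$. Put
$$z_{i,t}=z_{0,t}+\zeta_{i,t},\qquad\bar z_t=\frac1m\sum_{i=1}^mz_{i,t}.$$

**Score maps.** For $t\in[T]$, $j\in[n]$ and $k\in\mathbb Z$, draw an increment $\xi_{t,j,k}\in\mathbb R^{m+1}$. Its coordinate $i\in\{0,\dots,m\}$ is $\mathcal N((z_{i,t})_j,W^2)$, rounded down to the lattice. These draws are independent given the data.

Define $Z_{t,j}:\mathbb R\to\mathbb R^{m+1}$ by $Z_{t,j}(0)=0$ and
$$Z_{t,j}((k+u)W^2)=Z_{t,j}(kW^2)+\lfloor u\,\xi_{t,j,k}\rfloor,\qquad0\le u\le1,$$
where $\lfloor\cdot\rfloor$ rounds down to the lattice. Put $p_t(v)=\sum_jZ_{t,j}(v_j)$.

**Gates.** Each gate $g$ has a weight $\ell_g$, a finite set of *labels*, and losses $l_{g,i}$ for $i\in[m]$. A gate with inputs also has a map $\phi_g$ from input labels to its own labels.

- For $t\in[T]$ and $0\le j\le J$, gate $(t,j)$ has weight 1. Its labels are the lattice points in the ball of radius $2^j$ in $\mathbb R^n$, and
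$$l_{g,i}(v)=\tfrac12+\tfrac16 2^{-j}-2^{-j}\langle z_{i,t},v\rangle .$$
Gate $(t,0)$ is a *source*. For $j\ge1$, the input is $(t,j-1)$ and $\phi_g(v)=2v$.
- Each dyadic interval $I\subseteq[T]$ is a *sum gate* of weight $|I|$. Its labels are the lattice points of $[-4|I|W^4,4|I|W^4]^{m+1}$, and
$$l_{g,i}(v)=|I|/2-v_i/W^4 .$$
If $I=\{t\}$, the input is $(t,J)$ and $\phi_g=p_t$. Otherwise the inputs are the two halves of $I$, and $\phi_g$ is addition.

The gates form a tree with root $[T]$ and depth less than $\Lambda$. Their weights sum to at most $T\Lambda$. The input weights of each non-source gate sum to its own weight.

**Codes.** Fix a smooth, even, nonnegative $\varphi$ supported in $[-1/2,1/2]$ with $\|\varphi\|_2=1$. Put $\psi_v(u)=\prod_j\varphi(u_j-v_j)$. In every dimension,
$$\langle\psi_v,\psi_{v'}\rangle\le e^{-c\|v-v'\|^2},\qquad\|\psi_v-\psi_{v'}\|\le C\|v-v'\|,$$
$$\|\psi_v+\psi_{v'}-2\psi_{(v+v')/2}\|\le C\|v-v'\|^2.\tag{1}$$
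The first bound holds coordinatewise. The autocorrelation of $\varphi$ is nonnegative, compactly supported and below 1 away from 0, and it has negative second derivative at 0. For the other two bounds, Plancherel's identity gives $\|\partial_h^k\psi\|^2=\mathbb E\langle h,\omega\rangle^{2k}$, where $\omega$ has i.i.d. symmetric coordinates with finite fourth moment. For $k=1,2$ this is at most $C\|h\|^{2k}$.

For each non-source gate, take $D$ independent white noises $\mathcal W_1,\dots,\mathcal W_D$ and define the *code*
$$e_g(v)=D^{-1/2}(\mathcal W_1(\psi_v),\dots,\mathcal W_D(\psi_v)).$$
Different gates use independent noises. The vector $e_g(v)$ has law $\mathcal N(0,I_D/D)$ and depends only on the noise within sup-distance $1/2$ of $v$. For a source, put $e_g(v)=v\in\mathbb R^n\subset\mathbb R^D$.

**Lemma 2.** With probability at least $1-d^{-3}$, the following event $\mathcal G$ holds.

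1. $\|z_{i,t}\|\le2$ for $0\le i\le m$, and $\|\bar z_t\|\ge2/3$, for all $t$.
2. For all labels $v,v'$ of $(t,J)$ and all $0\le i\le m$,
$$\big|p_t(v)_i/W^4-\langle z_{i,t},2^{-J}v\rangle\big|\le d^{-3},\qquad\|p_t(v)-p_t(v')\|\le\|v-v'\|+\iota .$$
3. $|\langle e_g(v),e_g(v')\rangle-\langle\psi_v,\psi_{v'}\rangle|\le\iota^2$ for all labels of each non-source gate.

*Proof.* Item 1 is Gaussian norm concentration.

For item 2, note that $2^J=W^6$, so each walk $Z_{t,j}$ uses $O(W^4)$ increments. By a union bound, all their coordinates are at most $2\Lambda W$ in absolute value. Likewise, all centered partial sums are at most $2\Lambda W^3$. The first error is therefore $O(d\Lambda/W)$. Before the final rounding, $p_t$ has Lipschitz constant at most $2d\Lambda/W\le1$. That rounding contributes at most $2d^2/W^4\le\iota$.

For item 3, each gate has at most $e^{n\Lambda}$ labels. Each pair fails with probability at most $2e^{-cD\iota^4}=2e^{-cn\Lambda^5}$. ∎

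Assume $\mathcal G$ through Section VI-C. Then each $\phi_g$ maps labels to labels and is 2-Lipschitz up to an additive $\iota$. Also $|l_{g,i}|\le5\ell_g$.

By (1) and Lemma 2, there is an absolute $C_1$ such that every gate, including a source, satisfies:

- **(E1)** $\|e_g(v)\|\le2$ and $\|e_g(v)-e_g(v')\|\le C_1(\|v-v'\|+\iota)$.
- **(E2)** If $\|e_g(v)-e_g(v')\|\le1$, then $\|v-v'\|\le C_1(\|e_g(v)-e_g(v')\|+\iota)$.
- **(E3)** For all labels $v,v'$, some label $v''$ satisfies $\|e_g(v)+e_g(v')-2e_g(v'')\|\le C_1(\|v-v'\|^2+\iota)$.

For (E3), round the midpoint toward zero.

Fix a sufficiently small absolute constant $r_0>0$. For $a\in\mathbb R^D$, let $\hat v_g(a)$ be the label whose code is nearest to $a$, with ties broken lexicographically. Put
$$\rho_g(a)=\min\{\|a-e_g(\hat v_g(a))\|,\,4r_0\}.$$

**Lemma 3 (Decoding).** Suppose $\rho=\rho_g(a)<4r_0$ and the codes of $v,v'$ both lie within $\rho+\iota$ of $a$. Then $\|v-v'\|\le C\sqrt\iota$.

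*Proof.* Let $h$ be the distance between the two codes, and let $o$ be their midpoint. The parallelogram law gives $\|a-o\|^2\le(\rho+\iota)^2-h^2/4$. By (E2) and (E3), some code lies within $C(h^2+\iota)$ of $o$. Hence $\|a-o\|^2\ge\rho^2-2C\rho(h^2+\iota)$. For small $r_0$, these inequalities give $h^2\le C\iota$. Now apply (E2). ∎

### C. The Objective and Its Stationary Points

We use the regularization of Lasry and Lions [16].

**Lemma 4 (Smoothing).** Let $f$ be $\lambda$-Lipschitz on a Euclidean space, with $\lambda\ge1$. There is a $\lambda$-Lipschitz function $\mathsf Sf$ with $C\lambda^2/\iota$-Lipschitz gradient such that $|\mathsf Sf-f|\le\iota$. Its value at a point depends only on $f$ within distance $\iota$ of that point.

Moreover, if $f(u,a)$ is convex in $a$ on $\|a\|\le8$ for every $u$, then for $\|a\|,\|a^*\|\le4$,
$$\langle\nabla_a\mathsf Sf(u,a),a-a^*\rangle\ge f(u,a)-f(u,a^*)-\iota.\tag{2}$$

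*Proof.* Put $\kappa=\iota/(20\lambda^2)$ and
$$f^\sharp(x)=\sup_y\Big\{f(x+y)-\frac{\|y\|^2}{4\kappa}\Big\},\qquad\mathsf Sf(x)=\inf_y\Big\{f^\sharp(x+y)+\frac{\|y\|^2}{2\kappa}\Big\}.$$
Both operations preserve the Lipschitz constant and change values by at most $\kappa\lambda^2$. Their optimizers have norms at most $4\kappa\lambda$ and $2\kappa\lambda$, respectively.

Since $f^\sharp+\|\cdot\|^2/(4\kappa)$ is convex, the minimizing point $x'=x+y$ is unique and 2-Lipschitz in $x$. The gradient of $\mathsf Sf$ is $(x-x')/\kappa$.

For (2), note that $f^\sharp$ is convex in $a$ on $\|a\|\le7$, as a supremum of convex functions. Writing $x'=(u',a')$, the vector $(a-a')/\kappa$ is a subgradient of $f^\sharp(u',\cdot)$ at $a'$. The left side of (2) is therefore at least
$$f^\sharp(u',a')-f^\sharp(u',a^*)\ge f(u,a)-f(u,a^*)-5\kappa\lambda^2 .\qquad∎$$

**Gate functions.** Define the weights
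$$\omega_g(a,v)=\min\Big\{1,4-\frac{\rho_g(a)}{r_0}\Big\}\Big(1-\frac{\|a-e_g(v)\|-\rho_g(a)}{\iota}\Big)_+ .$$
They lie in $[0,1]$ and are $C/\iota$-Lipschitz in $a$. If $\rho_g(a)\le3r_0$, the nearest label has weight 1. By Lemma 3, every label of positive weight lies within $C\sqrt\iota$ of the nearest label.

Let $\chi$ be a smooth step that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le\chi'\le2$. For a non-source gate $g$ with inputs $h$, define
$$H_g(a)=\chi\big(\mathsf S\rho_g(a)/r_0-1\big),$$
$$S_{g,i}(a)=\ell_g\,\mathsf S\Big[\max_v\omega_g(a,v)\big(l_{g,i}(v)/\ell_g+5\big)-5\Big],$$
$$P_g((a_h)_h,a)=\max_{(v_h)_h}\ \prod_h\omega_h(a_h,v_h)\cdot\min\big\{10,\|a-e_g(\phi_g((v_h)_h))\|\big\},$$
$$V_g=(\mathsf SP_g-r_0/4)_+^2 .$$
Thus $H_g$ penalizes a register that holds no code, $S_{g,i}$ reads a loss, and $V_g$ pulls the output toward the correct code. We have $|S_{g,i}|\le6\ell_g$, and
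$$H_g(a)<1\ \Longrightarrow\ \rho_g(a)\le3r_0\ \text{ and }\ |S_{g,i}(a)-l_{g,i}(\hat v_g(a))|\le C\sqrt\iota\,\ell_g.\tag{3}$$

For a source $g=(t,0)$, let $\mathbb B$ be the unit ball of $\mathbb R^n\subset\mathbb R^D$ and put
$$H_g(a)=\mathrm{dist}(a,\mathbb B)^2/r_0^2,\qquad S_{g,i}(a)=\tfrac23-\langle z_{i,t},a\rangle,\qquad V_g=0.$$
Here $|S_{g,i}|\le11$ on $\|a\|\le5$. Also, $H_g(a)<1$ implies $\rho_g(a)\le2r_0$ and $|S_{g,i}(a)-l_{g,i}(\hat v_g(a))|\le4r_0$.

Finally, set $B=32\Lambda^2$ and $\Gamma_g=20BT(1+\text{distance from }g\text{ to the root})$, and define
$$U_g=\Gamma_gH_g+\frac Bm\sum_{i=1}^mS_{g,i}.$$

**Lemma 5 (One gate).** Let $g$ be a non-source gate whose arguments all have norm at most 4. There is an $a^*$ with $\|a^*\|\le2$, depending only on the inputs, such that:

(a) $\langle\nabla_aV_g,a-a^*\rangle\ge V_g$.

(b) If $V_g<r_0^2/16$, then $U_g(a)-\sum_hU_h(a_h)\le\ell_g/10$.

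*Proof.* Let $v^*=\phi_g((\hat v_h(a_h))_h)$ and $a^*=e_g(v^*)$. Lemma 3 and (E1) give $P_g((a_h)_h,a^*)\le C\sqrt\iota$. The function $P_g$ is convex in $a$ on $\|a\|\le8$. Hence (2) yields
$$\langle\nabla_a\mathsf SP_g,a-a^*\rangle\ge\mathsf SP_g-C\sqrt\iota\ge\mathsf SP_g-r_0/4,$$
which proves (a).

For (b), suppose first that $H_h(a_h)\ge1$ for some input $h$. The difference is then at most $\Gamma_g-\Gamma_h+17B\ell_g<0$.

Otherwise the nearest input labels have weight 1, so $\|a-a^*\|\le r_0/2+\iota$. Thus $H_g(a)=0$, and (E2) gives $\|\hat v_g(a)-v^*\|\le2C_1r_0$. We compare losses in two cases.

- At gate $(t,j)$, this displacement raises each loss by at most $4C_1r_02^{-j}$. When $j=1$, the source contributes a further $4r_0$. For small $r_0$, both are covered by the decrease $2^{-j}/6$ in the constant term.
- At a sum gate, the output loss exceeds the sum of the input losses by at most $d^{-3}+C/W^4\le\iota$.

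By (3), the difference in (b) is at most $CB\sqrt\iota\,\ell_g\le\ell_g/10$. ∎

**Registers and clock.** The variable consists of a clock $s\in\mathbb R$ and three registers in $\mathbb R^D$ for each weight $\ell=1,2,4,\dots,T$. This uses at most $1+\Lambda D\le d$ coordinates, and the others are ignored. Write the content of a register of weight $\ell$ as $\ell a$. Before evaluating a gate function, pass each $a$ through a fixed smooth radial map. This map is the identity on the ball of radius 4, has range in the ball of radius 5, and has bounded first and second derivatives.

Process the gates in depth-first post-order. Gate $g$ receives a clock window consisting of three *phases*, each of length $\ell_g\Lambda$. It occupies a register of weight $\ell_g$ from the start of its own window to the end of its parent's window. Three registers per weight suffice.

After the root's window comes a *closing phase* of length $T\Lambda$, through which the root keeps its register. The total length is $s_0\le4T\Lambda^2=BT/8$.

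On a phase $[s_1,s_1+\ell\Lambda]$, use the ramp
$$\eta(s)=\frac{\exp\{\Lambda\chi((s-s_1)/(\ell\Lambda))\}-1}{e^\Lambda-1}.$$
It rises from 0 to 1 and satisfies
$$0\le\eta'\le\frac{2(\eta+2e^{-\Lambda})}{\ell}\le\frac3\ell,\qquad|\eta''|\le\frac C{\ell^2}.\tag{4}$$
Define three kinds of coefficients, each zero where not specified.

- $\pi_g$ equals $\eta$, $1$ and $1-\eta$ in the three phases of $g$.
- $\nu_g$ equals $\eta$ in the second phase of $g$ and then stays at 1. It falls as $1-\eta$ in the second phase of its parent, or in the closing phase if $g$ is the root.
- $\eta_0$ equals $\eta$ in the closing phase.

Let $\vartheta$ be smooth and convex, zero on $[0,3]$, with slope 1 on $[4,\infty)$. For $s\in[0,s_0]$, put
$$\Phi_0=-s+s_0\eta_0+\sum_g(\nu_g\Gamma_gH_g+\pi_g\Gamma V_g)+\Gamma'\sum_{\text{registers}}\vartheta(\|a\|),\qquad\Phi_i=B\sum_g\nu_gS_{g,i}.$$
Extend these functions periodically in $s$. Their values and derivatives agree at the endpoints. Let $\Phi=\Phi_0+\frac1m\sum_{i=1}^m\Phi_i$.

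Choose $\Gamma=T\Lambda^{O(1)}$ so that $\Gamma r_0^2/16>6(\sup_g\|\nabla U_g\|_\infty+T)$. Then choose $\Gamma'=T\Lambda^{O(1)}$ to exceed by $T$ the gradient of all other terms of $\Phi$ with respect to any one $a$. Both choices can be made uniformly over $\mathcal G$.

At any time at most $\Lambda$ gates contribute. In $\Phi_i$, the size $O(\ell_g)$ of $S_{g,i}$ is offset by the register scale $\ell_g$ and by (4). Hence there is a deterministic $\Upsilon=\Lambda^{O(1)}$ such that:

- **(B1)** $\Phi_0$ and its gradient are $\Upsilon T$-Lipschitz.
- **(B2)** For $i\ge1$, $\Phi_i$ and its gradient are $\Upsilon$-Lipschitz.
- **(B3)** For all $c_i\in[0,1]$, the function $\Phi_0+\frac1m\sum_ic_i\Phi_i$ vanishes at the origin and is at least $-\Upsilon T$.

**Lemma 6 (Stationary points).** If $\|\nabla\Phi\|\le1/100$, then the root register $a$ satisfies $\rho_{\rm root}(a)\le3r_0$. Its nearest label $\hat v$ satisfies
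$$\frac1m\sum_{i=1}^m\frac{\hat v_i}{W^4}\ge\frac T4.\tag{5}$$

*Proof.* By the choice of $\Gamma'$, every register has $\|a\|<4$. For $\|a^*\|\le2$, the derivative of $\Phi$ in the direction $a-a^*$ of a weight-$\ell$ register is at most $0.06\ell$. The $\vartheta$ term contributes nonnegatively to this derivative.

We show that $\partial_s\Phi\le-1/2$ in every phase of every gate $g$, which rules out these phases.

*First phase.* Lemma 5(a) gives $\eta\Gamma V_g\le0.06\ell_g$, and this is trivial for a source. Since $V_g\le101$, (4) gives
$$\partial_s\Phi=-1+\eta'\Gamma V_g\le-1+0.12+404\,\Gamma e^{-\Lambda}\le-\tfrac12 .$$

*Second phase, non-source gate.* Lemma 5(a) gives $\Gamma V_g\le6\|\nabla U_g\|+0.06\ell_g$, so $V_g<r_0^2/16$. By Lemma 5(b),
$$\partial_s\Phi=-1+\eta'\Big(U_g-\sum_hU_h\Big)\le-0.7 .$$

*Second phase, source.* The function $U_g$ is convex on the ball of radius 4. It is nonpositive at $a^*=\bar z_t/\|\bar z_t\|$. Hence $\eta U_g(a)\le0.06$, and (4) gives $\partial_s\Phi=-1+\eta'U_g\le-1/2$.

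*Third phase.* Here $\partial_s\Phi=-1-\eta'\Gamma V_g\le-1$.

The clock is therefore in the closing phase, where $\partial_s\Phi=-1+\eta'(s_0-U_{\rm root})$. This forces $U_{\rm root}<s_0\le BT/8$. Since $\Gamma_{\rm root}=20BT$ and $|S_{{\rm root},i}|\le6T$, we get $H_{\rm root}<1$. By (3), the average loss of $\hat v$ is at most $T/4$, which is (5). ∎

**The federations.** Let $\gamma=\lfloor1/\varepsilon\rfloor$. Our choice of $T$ will ensure $m\gamma\le K$. Form $m$ disjoint groups of $\gamma$ clients, and set
$$\beta=\frac1{2\Upsilon}\min\Big\{\frac{L\Delta}{GT},\frac{Gm\gamma}K\Big\}.$$
In the federation $\mathcal D_0$, a client in group $i$ holds
$$f_k(\theta)=\frac{\beta G}L\Big(\Phi_0+\frac K{m\gamma}\Phi_i\Big)\Big(\frac{L\theta}G\Big).$$
All other clients hold only the $\Phi_0$ term. Thus $\nabla F(\theta)=\beta\nabla\Phi(L\theta/G)$.

For $i\ge1$, obtain $\mathcal D_i$ by deleting the $\Phi_i$ term from group $i$. By (B1)–(B3) and $L\Delta\le G^2$, these federations are admissible. So are the intermediate federations obtained by changing one client at a time.

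### D. What the Queries Reveal

Call a label $v$ of $g$ *visible* at a point if $e_g(v)$ lies within $1/4$ of the argument supplied by the register of $g$. By Lemma 4, all client functions near that point are determined by the following:

- the codes of the visible labels;
- their losses, for the groups present in the federation;
- the codes of the images of visible input labels under the maps $\phi_g$.

By (E2), labels of one gate that are visible at the same point lie within distance $C_2/4$ of each other, for an absolute $C_2\ge16$.

Let $A$ be the event that the algorithm's output has a visible root label and that the nearest such label $\hat v$ satisfies (5).

**Lemma 7 (Hiding).** Fix $i_*\in\{0,\dots,m\}$ and run a $Q$-query algorithm on $\mathcal D_{i_*}$. The run can be coupled with vectors $y_1,\dots,y_T$ in the unit ball of $\mathbb R^n$ and a bit $A'$ so that:

(a) $(y,A')$ is conditionally independent of $(z_{i_*,t})_t$, given $(z_{i,t})_{i\ne i_*,\,t}$.

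(b) Outside an event of probability $O(d^{-3})$, $\mathcal G$ holds. Moreover, if the output has a visible root label, then
$$\Big|\hat v_i/W^4-\sum_t\langle z_{i,t},y_t\rangle\Big|\le2Td^{-3}\qquad(0\le i\le m).$$
When $i_*=0$, also $A'=1_A$ outside that event.

*Proof.* Treat the output as query number $Q+1$, and call coordinate $i_*$ *hidden*. No loss in $\mathcal D_{i_*}$ reads this coordinate.

A *history* of a sum gate $I$ is a tuple $\mathbf h=(v_t)_{t\in I}$ of labels of the gates $(t,J)$. Its *position* is the lattice point $p(\mathbf h)=\sum_{t\in I}p_t(v_t)$. Distances from positions are measured in the sup norm. Put
$$R(g,q)=C_2q(2\ell_g-1),\qquad R_{\max}=2C_2(Q+1)T.$$
Split the white noises of each sum gate into their restrictions to the lattice cells. These restrictions are i.i.d., so they can be sampled when first requested.

*Step 1: a simulator.* The simulator knows the non-hidden data and increments, and the codes of all gates $(t,j)$. At query $q$, it processes each sum gate $g$ in post-order as follows.

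1. If $g=\{t\}$ and a label of $(t,J)$ is visible, it *registers* one such label $v$. For each $j$, it reads the hidden increments of $Z_{t,j}$ on the interval containing $v_j$ and on the two adjacent intervals. If $g$ has two inputs and both have a history selected at this query, it registers their concatenation.
2. For every history $\mathbf h$ registered at $g$ so far, it reads the noise within distance $R(g,q)+1$ of $p(\mathbf h)$. It addresses this noise relative to $p(\mathbf h)$.
3. If some registered history has a visible lattice point within distance $R(g,q)-C_2/4$ of its position, it *selects* the first such history.

It answers the query using the visible lattice points within distance $R(g,q)$ of the selected positions. If the required information is unavailable, it answers arbitrarily. On $\mathcal G$, all the lattice points just mentioned are labels.

Call query $q$ *lucky* if a visible label of some sum gate $g$ is farther than $R(g,q-1)+2$ from all previously registered positions. Condition on the data, the increments and the run so far. The code of any label that far away is still distributed as $\mathcal N(0,I_D/D)$. It lies in a given ball of radius $1/4$ with probability at most $e^{-D/2}$. A union bound over labels, gates and queries shows that a lucky query occurs with probability at most $d^{-3}$.

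On $\mathcal G$, the simulator answers every query that is not lucky correctly. Indeed, a visible label then causes a selection, and all visible labels lie within $R(g,q)$ of the selected position. The radii of two input gates sum to less than the radius of their parent, so the required image codes have been read. At a gate $\{t\}$, Lemma 2 puts all required images within $C_2$ of the new position. Their relative positions follow from the increments read in item 1. Finally, all non-hidden coordinates of all positions are known.

*Step 2: removing dependence on unread increments.* Call two histories of a gate *linked* if all hidden increments between their corresponding coordinates have been read. The difference of their positions is then known.

Modify the simulator so that it reuses a noise cell only if that cell was previously requested through a history that is now linked to the current one. If several stored values qualify, it takes the first. Otherwise it draws the cell afresh.

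The two simulators can be coupled to agree until the hidden coordinates of two unlinked registered positions differ by at most $2R_{\max}+2$. In the modified run, the unread increments retain their original independent laws, given the data and the past. For an unlinked pair, the hidden difference contains an unread increment with coefficient $\pm1$. That increment is a rounded Gaussian of standard deviation $W$. The pair is therefore this close with probability $O(R_{\max}/W)$.

There are $O(TQ^3)$ choices of gate, pair and query. The two runs thus differ with probability $O(T^2Q^4/W)\le d^{-3}$.

*Step 3: removing the hidden means.* The modified simulator reads at most $3nT(Q+1)$ hidden increments. Replace their Gaussian means by zero. When all $\|z_{i_*,t}\|\le2$, the chain rule bounds the relative entropy between the two runs by $6nT(Q+1)/W^2$. By Pinsker's inequality, they can be coupled, given the data, to agree except with probability $d^{-3}$. The resulting run does not use $(z_{i_*,t})_t$.

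In this last run, let $(v_t)_t$ be the root history selected at the final query, and put $y_t=2^{-J}v_t$. If no history is selected, put $y=0$. When $i_*=0$, let $A'$ be the simulator's evaluation of $1_A$, which uses only non-hidden coordinates and relative positions. Otherwise put $A'=0$.

This gives (a). Claim (b) follows from the three couplings, item 2 of Lemma 2, and $R_{\max}/W^4\le d^{-3}$. ∎

### E. Proof of Theorem 2

Put $b=G\sqrt d/(K\varepsilon)$ and $\tau=L\Delta/(Gb)$. The hypotheses give $1\le\tau\le K\varepsilon/\sqrt d$. Let $T$ be the largest power of two not exceeding $\min\{\tau^{2/3},n\}$. Then $m\gamma\le\sqrt{dT}/\varepsilon\le K$, as required.

We have $L\Delta/(GT)=b\tau/T\ge b\sqrt T$ and $Gm\gamma/K\ge b\sqrt T/\Lambda^{O(1)}$. Consequently,
$$\beta\ge\frac{b\min\{\tau^{1/3},\sqrt d\}}{\Lambda^{O(1)}}.\tag{6}$$
The numerator is the minimum in Theorem 2.

Suppose, for a contradiction, that a private $Q$-query algorithm achieves $\|\nabla F(\hat\theta)\|\le\beta/100$ with probability at least $1/2$ on every admissible federation. Define
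$$X_i=1_A\,(\hat v_i-\hat v_0)/W^4$$
on $\mathcal G$, and $X_i=0$ otherwise. For each realization of the construction, $X_i$ is a fixed function of the output, and $|X_i|\le8T$. Write $\mathbb E_i$ for expectation over the construction and the run on $\mathcal D_i$.

The sums of inner products below have second moments $O(T^2)$. By the Cauchy–Schwarz inequality, the exceptional event of Lemma 7 changes their expectations by $O(Td^{-3/2})$.

*All groups present.* Lemma 6 gives $\Pr(A)\ge1/2-d^{-3}$ under $\mathcal D_0$. The Gaussian posterior mean is
$$\mathbb E[z_{0,t}\mid z_{1,t},\dots,z_{m,t}]=\frac m{m+1}\bar z_t .$$
Apply Lemma 7 with $i_*=0$, and then (5):
$$\begin{aligned}\frac1m\sum_{i=1}^m\mathbb E_0X_i&=\mathbb E\Big[A'\sum_t\langle\bar z_t-z_{0,t},y_t\rangle\Big]+O(Td^{-3/2})\\&=\frac1{m+1}\mathbb E\Big[A'\sum_t\langle\bar z_t,y_t\rangle\Big]+O(Td^{-3/2})\ \ge\ \frac T{20m}.\end{aligned}\tag{7}$$
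The last step uses $1\le m<d$.

*Group $i$ absent.* Apply Lemma 7 with $i_*=i\ge1$. The vectors $\zeta_{i,t}=z_{i,t}-z_{0,t}$ are independent of $y$. Given $y$, the sum $\sum_t\langle\zeta_{i,t},y_t\rangle$ is a centered Gaussian with variance at most $T/n$. Hence
$$\mathbb E_i|X_i|\le\sqrt{T/n}+O(Td^{-3/2}).\tag{8}$$

*Privacy.* The federations $\mathcal D_0$ and $\mathcal D_i$ differ in $\gamma\le1/\varepsilon$ clients. Applying Definition 1 repeatedly gives multiplicative factor $e$ and additive term $e\gamma\delta$. Integrate this inequality over the level sets of $(X_i)_+$, and then over the construction:
$$\mathbb E_0X_i\le e\,\mathbb E_i|X_i|+8eT\gamma\delta .$$
Since $\gamma\delta\le1/(1000m)$, (7) and (8) give
$$\frac T{40m}\le e\sqrt{T/n},\qquad\text{that is,}\qquad m\ge\frac{\sqrt{nT}}{40e}.$$
This contradicts $m\le\sqrt{nT}/200$. Together with (6), it proves Theorem 2. ∎

## References

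[1] Z. Shaban, N. Shah and R. Prasad, "Noise resilient over-the-air federated learning in heterogeneous wireless networks," arXiv:2503.19549, 2025.

[2] M. Seif, R. Tandon and M. Li, "Wireless federated learning with local differential privacy," *IEEE ISIT*, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[4] D. Wang, M. Ye and J. Xu, "Differentially private empirical risk minimization revisited: Faster and more general," *NeurIPS*, 2017.

[5] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[6] H. Tran and A. Cutkosky, "Momentum aggregation for private non-convex ERM," *NeurIPS*, 2022.

[7] T. Murata and T. Suzuki, "DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning," *ICML*, 2023.

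[8] A. Lowy, J. Ullman and S. J. Wright, "How to make the gradients small privately: Improved rates for differentially private non-convex optimization," *ICML*, 2024.

[9] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[10] M. Bun, J. Ullman and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[12] C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," *STOC*, 2009.

[13] V. Shoup, "Lower bounds for discrete logarithms and related problems," *EUROCRYPT*, 1997.

[14] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *COLT*, 2023.

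[15] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[16] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.
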